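# Entropy measures for clustered networks: Which numbers are Gibbs entropies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree and clustering are among the first features that a null model of a network is asked to preserve. In this paper we determine all the values that the leading term of the Gibbs entropy can take when both are prescribed. We fix a rational, finitely supported joint distribution of the degree and the number of triangles at a node, and impose it with a tolerance that vanishes after the thermodynamic limit. We prove that the possible coefficients of $\log N$ in the Gibbs entropy per node are exactly the non-negative upper limits of computable sequences of rationals. The possible coefficients in the gap between the Shannon and Gibbs entropies are exactly the non-negative lower limits. In particular, there is a single such ensemble whose entropy coefficient is not the limit of any computable sequence. The proof uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture, and the simulation theorem for tilings.

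---

The information carried by a structural feature of a network can be measured by counting the networks that share it [1,2]. Anand and Bianconi [1] proposed to base an information theory of networks on this idea. They compared the Gibbs entropy per node $\Sigma$ of a microcanonical ensemble with the Shannon entropy $S$ of the ensemble of independent links with the same marginals. For a given bounded degree sequence, $\Sigma$ follows from the Bender–Canfield formula [3], and $S/N-\Sigma$ is an explicit quantity of order one [1,4]. The last set of constraints in Table I of Ref. [1] also fixes the number of triangles at each node. Its Gibbs entropy was not evaluated there.

Several neighbouring problems have explicit answers. Bordenave and Caputo [5] found the entropy for every prescribed tree-like local structure. Sparse networks with a large total number of triangles are counted in Refs. [6–8], and for regular networks van der Hoorn, Lippner and Mossel [7] obtained the leading term in closed form. On the other hand, local constraints can be hard or impossible to decide [9–11]. Those hardness results concern the existence of networks, and do not say which entropies occur. For lattice models that question has a complete answer. Hochman and Meyerovitch [12] proved that the entropies of two-dimensional shifts of finite type are exactly the non-negative numbers that an algorithm can approach from above.

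In this Letter we give the corresponding answer for networks with prescribed degrees and triangles. The class of values is strictly larger than for lattice models. We first construct one local rule for permutations whose entropy runs through an interval of this class as two densities vary. We then show that degree and triangle counts alone can enforce such a rule, with a known change of entropy.

***Gibbs and Shannon entropies with given degrees and triangles.*** All networks are simple and undirected. A node has *type* $(k,T)$ if it has degree $k$ and lies in $T$ triangles. Let $\mu$ be a probability distribution on types, with finite support and rational values. Let $\mathcal N(N,\varepsilon)$ be the number of networks on $\{1,\dots,N\}$ whose type counts $N_{k,T}$ satisfy

$$\sum_{k,T}(1+k)\,\big|N_{k,T}-N\mu(k,T)\big|\le\varepsilon N. \tag{1}$$

The tolerance $\varepsilon$ plays the role of the width of the energy shell. We call $\mu$ *feasible* if, for every $\varepsilon>0$, this ensemble is non-empty for all large $N$. With $\Sigma=N^{-1}\log\mathcal N$, put

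$$h(\mu)=\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \frac{\Sigma}{\log N}. \tag{2}$$

By symmetry, all links have the same marginal probability $\bar k/(N-1)$, where $|\bar k-\langle k\rangle|\le\varepsilon$. The conjugate canonical ensemble of Ref. [1] therefore has $S/N=\frac12\bar k\log N+O(1)$. The coefficient of $\log N$ in $S/N-\Sigma$ is

$$g(\mu)=\tfrac12\langle k\rangle-h(\mu)\ge0. \tag{3}$$

Let $\mathcal U$ be the set of real numbers $\limsup_i q_i$, where $q_1,q_2,\dots$ is a sequence of rationals produced by an algorithm. Then $-\mathcal U$ is the set of lower limits of such sequences.

**Theorem 1.** *As $\mu$ ranges over the feasible rational distributions of finite support,*

$$\{h(\mu)\}=\mathcal U\cap[0,\infty),\qquad \{g(\mu)\}=(-\mathcal U)\cap[0,\infty).$$

*Every value is attained by a distribution for which the upper limit in Eq. (2) can be replaced by the lower limit. There is an absolute constant $D_0$ such that each possible value $h=\beta$ is attained with all degrees in the support of $\mu$ at most $\max(D_0,\lceil4\beta\rceil)$.*

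The set $\mathcal U$ contains positive numbers that are not the limit of any computable sequence of rationals [13]. Thus, for some fixed $\mu$, no algorithm produces approximations converging to $h(\mu)$, even without error bounds.

That no other values occur is elementary. For $j\ge2$ let

$$h_j=\sup_{N\ge j}\frac{\log\max\{\mathcal N(N,1/j),1\}}{N\log N}.$$

These numbers are finite and decrease to $h(\mu)$. An algorithm can list, without repetition, all pairs $(j,q)$ with $q\in2^{-j}\mathbb Z$ and $-1\le q<h_j$. Each $j$ occurs finitely often, and its largest $q$ is within $2^{-j}$ of $h_j$. The upper limit of the listed numbers $q$ is therefore $h(\mu)$. Equation (3) gives $g(\mu)\in-\mathcal U$. The rest of the paper proves that all these values occur.

***Entropy of a local rule.*** A *configuration* on a finite set $X$ assigns a permutation of $X$ to each of finitely many generators. Words in the generators and their inverses then act on $X$. A *local rule* consists of a finite list $\mathcal W$ of words and a family of subsets of $\mathcal W$, the allowed *patterns*. The pattern of a point is the set of words in $\mathcal W$ that fix it. The point is *good* if its pattern is allowed, and *bad* otherwise. Any Boolean combination of finitely many equations $wx=w'x$ defines a local rule.

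We also impose two *quotas* $(\kappa_1,\rho_1)$ and $(\kappa_2,\rho_2)$, where $\kappa_j\in\mathcal W$ and $\rho_j\in(0,1)$ is rational. The *defect* of a configuration on $n$ points is

$$\#\{\text{bad points}\}+\sum_{j=1,2}\big(\rho_jn-\#\{x:\kappa_jx=x\}\big)_+.$$

If $\mathcal A(n,\varepsilon)$ counts the configurations on $\{1,\dots,n\}$ with defect at most $\varepsilon n$, the entropy of the rule is

$$H=\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\frac{\log\mathcal A(n,\varepsilon)}{n\log n}.$$

This is an analogue of the sofic dimension of Ref. [14]. We call $H$ *regular* if it is finite and the lower limit gives the same value.

**Proposition 2.** *There is one local rule $U$, with two fixed quota words, that has the following property. For every $\alpha\in\mathcal U\cap[0,1]$, some choice of $\rho_1,\rho_2$ gives the regular entropy $H=1+\alpha$. No allowed pattern of $U$ is its whole list of words.*

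**Proposition 3.** *Fix two quota words and a local rule that has an allowed pattern but does not allow the pattern $\mathcal W$. There are a finite set $\mathcal T$ of types with $T>0$ and a constant $c_*$ such that every rational choice of $\rho_1,\rho_2$ yields rationals $c_{k,T}\ge0$, for $(k,T)\in\mathcal T$, with the following properties. First,*

$$c=\sum c_{k,T}\le c_*,\qquad c'=\tfrac12\sum kc_{k,T}\le c_*.$$

*Second, let $\theta>0$ and $\pi_0,\pi_1\ge0$ be rational, with $\theta c+\pi_0+\pi_1\le1$. Let $k_0\ge1$, and let $k_1$ exceed $k_0$ and all degrees in $\mathcal T$. Let $\mu$ give mass $\theta c_{k,T}$ to each type in $\mathcal T$, mass $\pi_0$ to $(k_0,0)$, mass $\pi_1$ to $(k_1,\binom{k_1}2)$, and the remaining mass to $(0,0)$. If $H$ is regular, then $\mu$ is feasible and*

$$h(\mu)=\theta(c+H-1)+\pi_0\frac{k_0}2+\pi_1\frac{k_1}{k_1+1}, \tag{4}$$

*with either the upper or the lower limit in Eq. (2).*

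These propositions imply Theorem 1. Isolated nodes give $h=g=0$. For $\beta>0$, apply Proposition 3 to $U$ and choose a rational $\theta>0$ with $\theta(c_*+1)\le\min(\beta,\frac12)$.

If $\beta\in\mathcal U$, choose $\alpha\in[0,1]$ so that $\beta-\theta\alpha$ is rational. Then $\alpha\in\mathcal U$, and we take the quotas given by Proposition 2. The number $\beta-\theta(c+\alpha)$ is a rational in $[0,\beta]$. It equals $\pi_0k_0/2$ for $k_0=\lceil4\beta\rceil$ and some rational $\pi_0\le\frac12$. With $\pi_1=0$, Eq. (4) gives $h=\beta$.

If $\beta\in-\mathcal U$, choose $\alpha\in[0,1]$ so that $\beta+\theta\alpha$ is rational. Again $\alpha\in\mathcal U$. With $\pi_0=0$,

$$g=\theta(c'-c-\alpha)+\pi_1\Big(\frac{k_1}2-\frac{k_1}{k_1+1}\Big).$$

Since $\beta-\theta(c'-c-\alpha)$ is a non-negative rational, a large $k_1$ and a rational $\pi_1\le\frac12$ give $g=\beta$.

***Known results on rules and tilings.*** Call a rule *satisfiable* if it has configurations with an arbitrarily small fraction of bad points. Quotas play no part in this definition. We use three theorems.

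(A) *An algorithm converts each Turing machine into a local rule that is satisfiable if and only if the machine halts.* This is due to Bowen, Chapman, Lubotzky and Vidick; see Sec. 7 of the first paper in Ref. [11], together with the second paper. They construct a subgroup test whose sofic value is $1$ if the machine halts and less than $1$ otherwise. We call a point good if its stabilizer passes every challenge of positive probability.

(B) *Let $\Omega$ be the set of arrays on $\mathbb Z^2$, over a finite alphabet, that avoid a recursively enumerable list of finite patches. There is a finite set of lettered tiles, with nearest-neighbour matching rules on $\mathbb Z^4$, whose tilings display exactly the arrays $(i_1,i_2,i_3,i_4)\mapsto\omega(i_1,i_2)$ with $\omega\in\Omega$.* This is the simulation theorem of Hochman, refined and generalized in the other papers of Ref. [15].

(C) *Some finite tile set tiles $\mathbb Z^2$ but has no tiling with a non-zero period* [16].

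We will use the following observation twice. Suppose that a rule is not satisfiable, and let $F$ be a subset of a configuration. If all but $m$ points of $F$ are good and are sent into $F$ by every generator, then

$$|F|=O(m), \tag{5}$$

with a constant depending on the rule. Indeed, changing each generator at no more than $m$ points of $F$ makes it a permutation of $F$. This changes the patterns of $O(m)$ points. The resulting configuration has $O(m)$ bad points, and these must form at least a fixed fraction of $F$.

In (A) we may assume that there are just three generators $u,v,f$. To see this, take a rule with generators $\sigma_0,\dots,\sigma_{d-1}$, where $d\ge3$ without loss of generality. Call $x$ *flagged* if $fx=x$, and put $\tilde\sigma_i=u^{-i}vu^i$. The new rule requires one of $x,ux,\dots,u^{d-1}x$ to be flagged. If $x$ is flagged, it also requires all $\tilde\sigma_ix$ to be flagged and $x$ to obey the old rule for the $\tilde\sigma_i$.

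An old configuration on $X$ gives a new one on $X\times\mathbb Z_d$ with the same number of bad points: $u$ shifts the layers, $v$ acts as $\sigma_i$ on layer $i$, and $f$ fixes exactly layer $0$. Conversely, a new configuration with $\varepsilon n$ bad points has at least $(1-\varepsilon)n/d$ flagged points. By Eq. (5), this is impossible for small $\varepsilon$ unless the old rule is satisfiable.

***A single rule for all entropies.*** We now prove Proposition 2. As in Ref. [12], the entropy comes from free choices at marked sites whose density is constrained. Here the free choice is a permutation, and a high density of marks is permitted only if infinitely many of the rules in (A) are satisfiable.

Number computably, by $p=1,2,\dots$, the triples $(e,\eta,j)$ with integers $e\ge2$, $j\ge1$ and rational $\eta>0$. Let $M_p$ be the machine that searches for an $i\ge j$ on which the $e$-th algorithm outputs a rational greater than $\eta$. If that algorithm computes a sequence with upper limit $\alpha$, then

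$$\eta<\alpha\ \Rightarrow\ M_p\text{ halts},\qquad \eta>\alpha\text{ and }j\text{ large}\ \Rightarrow\ M_p\text{ does not halt}. \tag{6}$$

Let $R_p$ be the three-generator rule for $M_p$, with words $w_1,\dots,w_d$, at least one of them non-empty. Write $\bar w$ for the letters of $w$ read from right to left. Using two punctuation symbols, form the *program*

$$\Phi_p=\ !\ ?^{\,p}\ !\ \bar w_1\ ?\ \bar w_2\ ?\ \cdots\ \bar w_d\ ?$$

and put $\ell_p=2^p+2|\Phi_p|+2e$.

A letter of our alphabet consists of an *instruction* in $\{u^{\pm1},v^{\pm1},f^{\pm1},?,!\}$, an *answer* bit, a *mark* bit, and two bits $J_1,J_2$. An array has *index* $e\ge1$ if, after a translation, $J_1=1$ exactly on the columns in $e\mathbb Z$ and $J_2=1$ exactly on the columns in $e^2\mathbb Z$. An *$e$-pair* consists of two consecutive sites with $J_1=1$ in a row, at distance $e$. Let $\Omega$ consist of the arrays with the following properties.

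1. An array containing an $e$-pair has index $e$.
2. Wherever the instructions in a row spell $\Phi_p$, the words $w_i$ whose following question mark has answer $1$ form an allowed pattern of $R_p$.
3. If $p$ numbers $(e,\eta,j)$, every $\ell_p\times\ell_p$ square containing an $e$-pair and more than $\eta\ell_p^2+\ell_p$ marks contains a horizontal copy of $\Phi_p$.

These conditions forbid a recursively enumerable list of finite patches. Take the tiles given by (B), and superimpose those of (C) in directions $3$ and $4$. No tiling then has a period in direction $4$.

The generators of $U$ are $a_1,\dots,a_4$, $z_1,\dots,z_b$ and $r,u,v,f,t,y$. Give each tile its own subset of $\{z_1,\dots,z_b\}$ as a code. The code contains $z_1$ exactly when $J_1=1$, and $z_2$ exactly when $J_2=0$. A point *carries* a tile if the set of $z_i$ fixing it is the code of that tile. A point $x$ is good when the following conditions hold.

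- (U1) The $a_i$ commute with one another at $x$, and $r,u,v,f,t$ commute with $a_4$ at $x$. Moreover $rx\ne x$, and $z_ix\in\{x,rx\}$ for every $i$.
- (U2) For each $i$, the points $x$ and $a_ix$ carry tiles that match in direction $i$.
- (U3) Each $s\in\{u^{\pm1},v^{\pm1},f^{\pm1}\}$ commutes with $a_1$ at $x$, and $sx$ carries a tile with the same instruction as $x$.
- (U4) If the instruction at $x$ is a punctuation symbol, then $ta_1x=a_1x$. If it is a letter $s$, then $ta_1x=a_1stx$. The answer at $x$ is $1$ exactly when $tx=x$.
- (U5) Unless $x$ is marked, $yx=x$.

This is a local rule, and no allowed pattern contains $r$. Given $\alpha\in\mathcal U\cap[0,1]$, choose $e\ge2$ such that the $e$-th algorithm computes a sequence with upper limit $\alpha$. We impose the quotas

$$(z_1,\,1/e),\qquad(z_2,\,1-1/e^2). \tag{7}$$

***Upper bound on the entropy of the rule.*** Consider any sequence of configurations whose defect per point tends to zero. We claim that $a_4$ has $o(n)$ cycles and that at most $(\alpha+o(1))n$ points are marked.

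Give an arbitrary tile to each point that carries none. For a uniformly random point $x$, place the tile of $a_1^{i_1}a_2^{i_2}a_3^{i_3}a_4^{i_4}x$ at the site $(i_1,i_2,i_3,i_4)$. By compactness, we may assume that this random array converges in distribution. By (U1) and (U2), the limit is a translation-invariant random tiling. Its letters give a translation-invariant random element of $\Omega$.

If $a_4^jx=x$, the array of $x$ has period $j$ in direction $4$. The arrays with this period form a closed set containing no tiling. Hence, for each fixed $j$, only $o(n)$ points lie on cycles of length $j$. This proves the first claim.

In the limit array, put $\xi=1/e'$ if the index is $e'$. Put $\xi=0$ if there is no index, in which case each row has at most one site with $J_1=1$. Translation invariance and the quotas give

$$\langle\xi\rangle=\Pr(J_1=1)\ge1/e,\qquad \langle\xi^2\rangle\le\Pr(J_2=1)\le1/e^2.$$

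Therefore $\langle(\xi-1/e)^2\rangle\le0$, and the index is $e$ almost surely.

Now fix $p$ such that $M_p$ does not halt. Let $F$ be the set of points $x$ for which the instructions at $x,a_1x,a_1^2x,\dots$ begin with $\Phi_p$. By (U3), the generators $u,v,f$ send all but $o(n)$ points of $F$ into $F$. Induction along the program, using (U3) and (U4), shows that

$$t\,a_1^ix=a_1^i\,wx$$

for all but $o(n)$ points $x\in F$ and all positions $i\ge1$ of the program. Here $\bar w$ is the string strictly between position $i$ and the last punctuation symbol before it. The answers thus record the pattern of $x$ under $R_p$. By property 2 of $\Omega$, all but $o(n)$ points of $F$ are good for $R_p$. Since $R_p$ is not satisfiable, Eq. (5) gives $|F|=o(n)$. So $\Phi_p$ almost surely does not occur in the limit.

Take a rational $\eta>\alpha$ and a large $j$. By Eq. (6) and property 3, the density of marks is at most $\eta+1/\ell_p$. Letting $j\to\infty$ and then $\eta\downarrow\alpha$ proves the second claim.

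Consequently, for each $\delta>0$ there is an $\varepsilon\in(0,\delta)$ such that every configuration with defect at most $\varepsilon n$ has at most $\delta n$ cycles of $a_4$ and at most $(\alpha+\delta)n$ marks. To count these configurations, choose $a_4$ in at most $n!$ ways, and the bad and marked sets in at most $4^n$ ways.

Each of $a_1,a_2,a_3,r,u,v,f,t$ commutes with $a_4$ at the good points. It is therefore determined by its values at one point of each cycle and at the successors of bad points, which leaves at most $n^{2\delta n}$ choices. Each $z_i$ then has at most $2^nn^{\delta n}$ choices, and $y$ has at most $n^{(\alpha+2\delta)n}$. Hence $H\le1+\alpha$.

***Lower bound on the entropy of the rule.*** We first fix everything in an array except the answers. Give it index $e$, and mark column $i$ when $\lfloor(i+1)\alpha\rfloor>\lfloor i\alpha\rfloor$. If $M_p$ halts, repeat $\Phi_p$ periodically along every row congruent to $2^{p-1}$ modulo $2^p$, and call these the $p$-rows. Fill all other rows with question marks.

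Property 1 is clear. A square of side $\ell_p$ has at most $\alpha\ell_p^2+\ell_p$ marks, so property 3 demands a copy of $\Phi_p$ only for our value of $e$ and for $\eta<\alpha$. In that case $M_p$ halts, and the square contains a copy.

At each site of a $p$-row, let the *current word* be the word $w$ such that $\bar w$ is the string strictly between the site and the last punctuation symbol before it. Given a good point of a configuration of $R_p$, set the answer to $1$ where the current word fixes that point. In the remaining rows set all answers to $1$. The prefix $!\,?^p\,!$ ensures that $\Phi_p$ occurs only where we placed it, so property 2 holds. Thus each choice of one good point for every halting $M_p$ gives an element of $\Omega$.

Let $\ell$ be a large multiple of $e^2$. At most $\ell$ values of $p$ have a $p$-row among the rows $1,\dots,\ell$. For each of them choose a configuration $\Lambda_p$ of $R_p$ with bad fraction at most $\ell^{-2}$, and put

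$$X=\{1,\dots,\ell\}^4\times\mathbb Z_2\times\prod_p\Lambda_p.$$

Let $a_i$ shift the $i$-th coordinate cyclically, let $r$ flip $\mathbb Z_2$, and let $y$ be the identity. Over a site whose first two coordinates lie in a $p$-row, let $u,v,f$ act on the factor $\Lambda_p$, and let $t$ act on that factor by the current word. Elsewhere these four generators act trivially.

Fix a good point for each of the other halting machines. Every element of $\prod_p\Lambda_p$ with all coordinates good now gives an element of $\Omega$, and hence a tiling. Restrict this tiling to the box $\{1,\dots,\ell\}^4$. For the other elements of the product, reuse any one of these tilings. Let each $z_i$ act as the identity or as $r$, according to the code of the tile.

The quotas (7) hold exactly. A point can be bad only if one of its four lattice coordinates equals $\ell$ or one of its coordinates in the product is bad. So the bad fraction is at most $5/\ell$, and the marked fraction is at least $\alpha-1/\ell$.

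For any large $n$, take $\lfloor n/|X|\rfloor$ copies of $X$ and add fixed points. The result has at most $n/\ell+|X|$ connected components. An automorphism is determined by the image of one point in each component, so there are at least $n!\,n^{-n/\ell-|X|}$ distinct labelled copies. In each copy we may replace $y$ by any permutation of the marked points. Hence, whenever $\ell>6/\varepsilon$,

$$\liminf_{n\to\infty}\frac{\log\mathcal A(n,\varepsilon)}{n\log n}\ge1+\alpha-\frac2\ell.$$

This completes the proof of Proposition 2.

***From a local rule to a network with communities.*** We turn to Proposition 3. In a first step the nodes carry community labels. The difficulty is that the ensemble must prescribe all type counts, while the frequencies of the patterns are unknown. The construction therefore has to hide the pattern of each point from the counts.

Enlarge $\mathcal W$ so that it contains the empty word $1$, the generators and their inverses, and is closed under subwords. Replace each allowed pattern by all its extensions, and call the resulting patterns $\Pi_1,\dots,\Pi_q$. For $w\in\mathcal W$, let $w_i^+=w$ if $w\in\Pi_i$, and $w_i^+=1$ otherwise. Let $w_i^-=w$ if $w\notin\Pi_i$, and otherwise let $w_i^-$ be a fixed word of $\mathcal W\setminus\Pi_i$. A point has pattern $\Pi_i$ exactly when it is fixed by every $w_i^+$ and by no $w_i^-$.

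Take $n$ such that $\rho_1n$ and $\rho_2n$ are integers. A *decoration* of a configuration on $X$ consists of a function $i:X\to\{1,\dots,q\}$ and subsets $V_1,V_2$ of sizes $\rho_1n,\rho_2n$. Its *faults* are the points $x$ whose pattern is not $\Pi_{i(x)}$, together with the points of each $V_j$ that $\kappa_j$ moves, counted separately. The defect is the least number of faults of a decoration. Each configuration has $e^{O(n)}$ decorations.

Take disjoint sets as follows: six copies $X_0,\dots,X_5$ of $X$, two copies $Y,P$ of $X\times\{1,\dots,q\}$, and copies of $V_1,V_2$. Table I defines maps between them.

| Maps | Source and target | Fibres | Definition |
|---|---|---|---|
| $w^{ab}$, for $w\in\mathcal W$, $a\ne b$ | $X_a\to X_b$ | bijective | $x\mapsto wx$ |
| $\iota_1,\dots,\iota_q$ | $X_0\to Y$ | injective, with images partitioning $Y$ | $x\mapsto(x,i)$ |
| $\zeta$ | $P\to Y$ | bijective | identity |
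| $\lambda$ | $X_0\to P$ | injective | $x\mapsto(x,i(x))$ |
| $A_w$; $A'_w$ | $Y\to X_1$; $P\to X_1$ | $q$-to-one | $(x,i)\mapsto w_i^+x$ |
| $B_w$; $B'_w$ | $Y\to X_1$; $P\to X_1$ | $q$-to-one | $(x,i)\mapsto w_i^-x$ |
| $\nu_j$; $\nu'_j$ | $V_j\to X_{2j}$; $V_j\to X_{2j+1}$ | injective | inclusion |

TABLE I. The maps associated with a decorated configuration.

Call the elements of $\lambda(X_0)$ *live*. When there are no faults, the maps satisfy

$$(w')^{bc}\,w^{ab}=(w'w)^{ac}\qquad(a,b,c\text{ distinct};\ w,w',w'w\in\mathcal W), \tag{8}$$

$$A_w\iota_i=(w_i^+)^{01},\quad B_w\iota_i=(w_i^-)^{01},\quad A_w\zeta=A'_w,\quad B_w\zeta=B'_w, \tag{9}$$

$$A'_w\lambda=1^{01},\qquad 1^{2j,2j+1}\nu_j=\nu'_j,\qquad\kappa_j^{2j,2j+1}\nu_j=\nu'_j, \tag{10}$$

$$B'_w(x)\ne A'_1(x)\qquad\text{for every live }x\in P. \tag{11}$$

Conversely, take sets of these sizes and any maps with the fibres of Table I that satisfy Eqs. (8)–(11). By Eq. (8), the maps $1^{ab}$ identify the six sets $X_a$ consistently. Under this identification, $w^{ab}$ is independent of $a,b$ and is the word $w$ evaluated on the generators. The maps $\iota_i$ and $\zeta$ identify $Y$ and $P$ with $X\times\{1,\dots,q\}$, and Eq. (9) then determines $A_w,B_w,A'_w,B'_w$.

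The equation $A'_1\lambda=1^{01}$ says that $\lambda(x)=(x,i(x))$ for some function $i$. The other conditions in Eqs. (10) and (11) say that there are no faults. So every solution comes from a faultless decorated configuration.

The *skeleton* of a decorated configuration has one community for each set, each map, and each equation in (8)–(10). It is built as follows.

- Each element of each set is a node, called a *point*.
- For each map $\phi$ and each $x$ in its source, an *arrow* node $(\phi,x)$ is joined to $x$ and $\phi(x)$.
- For each equation $\psi\phi=\chi$ and each $x$ in the source of $\phi$, a *cell* node is joined to $x$, $\phi(x)$, $\chi(x)$, $(\phi,x)$, $(\psi,\phi(x))$ and $(\chi,x)$.
- For each live $x$ and each $w$, the arrows $(B'_w,x)$ and $(A'_1,x)$ are joined.

The first three steps are the barycentric subdivision of the commuting triangles. Note that each equation involves three different sets.

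The *profile* of a node consists of its community, its number of neighbours in each community, and its number of triangles. In the absence of faults, a cell lies in six triangles. Any other node lies in two triangles for each adjacent cell. In addition, a live point lies in $|\mathcal W|$ further triangles, and an arrow lies in one further triangle for each adjacent arrow.

The numbers of neighbours of a point $x$, or of an arrow $(\phi,x)$, depend only on its community and on the sizes of the fibres over $x$. These sizes vary in only three ways. A point of $Y$ lies in the image of one $\iota_i$. A point of $P$ is live or not. A point of $X_2,\dots,X_5$ lies in the image of the relevant $\nu_j$ or $\nu_j'$, or not. In particular, no node records both the label $i$ and liveness.

We have thus specified a finite list of profiles and a *target count* for each. The list does not depend on $\rho_1,\rho_2$. Each target count is $n$ times a rational affine function of $\rho_1,\rho_2$, and does not depend on the configuration. A skeleton with $m$ faults has the prescribed numbers of neighbours, and its profile counts are within $O(m)$ of the targets.

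From now on, *almost every* means with $O(m)$ exceptions, where $m\ge1$ and constants do not depend on $m$ or $n$. We use two facts repeatedly. When degrees are bounded, a property of almost every node holds throughout the ball of any fixed radius around almost every node. Also, a bounded integer function that is non-negative almost everywhere and has sum $O(m)$ vanishes almost everywhere.

**Lemma 4.** *Let a network of bounded degree, with community labels, have profile counts within $O(m)$ of the targets. Adding and deleting $O(m)$ nodes and links turns it into the skeleton of a decorated configuration with $O(m)$ faults.*

*Proof.* By the numbers of neighbours, the arrows define each map almost everywhere, with the required fibres almost everywhere.

Almost every cell has one neighbour in each of six communities. The profiles permit links between exactly six pairs of these communities. The six triangles of the cell force all six links, which says that $\psi\phi(x)=\chi(x)$ at its source point $x$. Almost every source point has one such cell. So Eqs. (8)–(10) hold almost everywhere, and almost every point has two triangles for each adjacent cell.

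Any other triangle at such a point contains two adjacent arrows, of communities $B'_w$ and $A'_1$. A live point has one arrow of each of these communities and needs $|\mathcal W|$ further triangles. Hence almost all the intended links between arrows are present. By the target counts, there are only $O(m)$ others. Almost every point of $X_1$ has no further triangle, so Eq. (11) holds almost everywhere.

The deduction following Eq. (11) composes boundedly many maps with bounded fibres, so it remains valid almost everywhere. Adjust the sizes of $X,V_1,V_2$ by $O(m)$, extend the partially defined generators to permutations, and extend $i$ arbitrarily. This gives a decorated configuration with $O(m)$ faults whose skeleton agrees with our network away from $O(m)$ nodes. ∎

***Replacing communities by degrees and triangles.*** Number by $\gamma=1,\dots,\Gamma$ the pairs of communities that can be linked. In each pair call one community the *tail* and the other the *head*. By construction, in at least one of the two communities no node has more than one neighbour in the other.

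We *dress* each link of class $\gamma$ as follows. Add two *inner* nodes, joined to each other and to the tail, and two *outer* nodes. These four nodes and the two ends of the link are six *ports*, and they span four links. Add a clique of $s_\gamma$ *core* nodes, called a *block*, and join it completely to the six ports. Finally, erase the community labels.

A core node has degree $s_\gamma+5$, and exactly $\binom62-4=11$ pairs of its neighbours are not linked. Call all other nodes *hosts*. Suppose that a host is a port of $n_\gamma$ blocks of class $\gamma$, and has $d_\gamma$ neighbours among the ports of each. Here $d_\gamma=3,2,1,0$ for a tail, an inner node, a head and an outer node, respectively. The type of the host is

$$k=\sum_\gamma n_\gamma s_\gamma+k',\qquad T=\sum_\gamma n_\gamma\Big[\binom{s_\gamma}2+d_\gamma s_\gamma\Big]+T', \tag{12}$$

where $k'=\sum_\gamma n_\gamma d_\gamma$ counts its host neighbours and $T'$ counts its triangles of hosts.

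Let $\Delta$ bound $k'$ and $\sum_\gamma n_\gamma$ for all hosts. This bound does not depend on the $s_\gamma$. Put

$$B=100(\Delta+6)^2,\qquad K=(4B)^{\Gamma+1},\qquad s_\gamma=K+(4B)^\gamma.$$

For every non-zero integer vector $(b_\gamma)$ with all $|b_\gamma|\le B$, we have

$$\Big|\sum_\gamma b_\gamma s_\gamma\Big|>B. \tag{13}$$

Indeed, if $\sum_\gamma b_\gamma\ne0$, the left side is at least $K/2$. Otherwise it is at least $(4B)^\gamma/2$, where $\gamma$ is the last index with $b_\gamma\ne0$.

By Eqs. (12) and (13), the type of a host determines first all $n_\gamma$ and $k'$, and then all $n_\gamma d_\gamma$ and $T'$. It therefore determines the role of the host and, for a skeleton node, its profile. Host types also differ from core types. The neighbours of an inner or outer node form a clique. A skeleton node is a port of at least two blocks, so it has at least $K^2$ unlinked pairs of neighbours.

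Let $\mathcal T$ be the set of types obtained by dressing the listed profiles, and let $c_{k,T}\,n$ be their target counts. These data have the first property required in Proposition 3. The dressed skeleton of a decorated configuration with $m$ faults has exactly $cn$ nodes, and its type counts are within $O(m)$ of the targets.

**Lemma 5.** *Let a network of bounded degree have $c_{k,T}\,n+O(m)$ nodes of each type in $\mathcal T$, and let almost all its other nodes have $T=0$. After $O(m)$ changes of nodes and links, it is the disjoint union of a network on the nodes with $T=0$ and the dressed skeleton of a decorated configuration with $O(m)$ faults.*

*Proof.* Call nodes cores or hosts according to their types. A neighbour of a core lies in a triangle, so almost every core has only cores and hosts as neighbours. The local statements below hold at almost every node.

*Every core has at least six host neighbours.* Let $C$ be the closed neighbourhood of a core $x$ of class $\gamma$. It has $s_\gamma+6$ nodes and exactly 11 unlinked pairs. These pairs involve between 6 and 22 nodes, which we call *deficient*. Let $Z$ be the set of cores in $C$ that are not deficient.

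Every node of $Z$ has closed neighbourhood exactly $C$. Indeed, its neighbours already include the 11 unlinked pairs, and a neighbour outside $C$ would form a twelfth pair with $x$.

If $|Z|\le11$, then $x$ has at least $K-27$ host neighbours. If $|Z|\ge12$, no deficient node is a core. To see this, note that a neighbour of such a core outside $C$ would form at least 12 unlinked pairs with $Z$. Without an outside neighbour, its degree would be less than that of $x$ by between 1 and 11, and no core has such a degree. So in this case $C\setminus Z$ consists of at least six hosts. We then call $Z$ a block and these hosts its ports. Distinct blocks are disjoint and have no links between them.

*Every host has at most $\sum_\gamma n_\gamma s_\gamma$ core neighbours,* where the $n_\gamma$ are read from its type. Suppose that it has at least this many. It then has at most $\Delta$ other neighbours. Each adjacent core has at most $\Delta+12$ host neighbours, so it lies in a block of size between $s_\gamma-\Delta-6$ and $s_\gamma$.

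Let $\tilde n_\gamma$ count the adjacent blocks of class $\gamma$. The host has degree at most $(2K+1)\Delta$, so $\sum_\gamma\tilde n_\gamma\le5\Delta$. Comparing degrees gives

$$\Big|\sum_\gamma(\tilde n_\gamma-n_\gamma)s_\gamma\Big|\le\Delta+5\Delta(\Delta+6)\le B.$$

Equation (13) forces $\tilde n_\gamma=n_\gamma$ for all $\gamma$, which proves the bound.

*Both bounds are equalities.* For the target counts, the sum of $\sum_\gamma n_\gamma s_\gamma$ over hosts is six times the number of cores. Counting core–host links from both ends shows that both bounds are attained almost everywhere. So a block has $s_\gamma$ nodes and six ports, which span four links. A host is a port of $n_\gamma$ blocks of class $\gamma$ and has $k'$ other neighbours.

Now count the triangles at a host and compare with Eq. (12). At most $\Delta^2$ of them contain no core. By Eq. (13), exactly $T'$ contain no core. Moreover, whenever $n_\gamma>0$, the degree of the host among the ports, averaged over its blocks of class $\gamma$, is $d_\gamma$.

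*The ports have the intended roles.* Fix $\gamma$. Four links on six ports leave at most two ports isolated. Each outer node is an isolated port of one block, and there are twice as many outer nodes as blocks. Hence each block has two of them. Its other four ports span either a 4-cycle or a triangle with a pendant link.

No port therefore has degree above 3 among the ports, and at most one has degree 3. A tail has average degree 3, so it has degree 3 in each of its blocks. By the target counts, every block has a tail. The inner nodes then fill the two positions of degree 2, and a head fills the position of degree 1.

A link at an inner node lies among the ports of only one block. The same is true of a tail–head link: its ends determine its class $\gamma$, and one of them has $n_\gamma=1$. Thus the links among ports supply $\sum_\gamma n_\gamma d_\gamma=k'$ distinct links at each host, and the host has no other links to non-core nodes. In particular, it has no link to a node with $T=0$.

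Away from $O(m)$ nodes, the cores and hosts are therefore the dressing of the network of tail–head links. Give each node of that network the community read from its type. Its number of triangles is $T'$ minus the number of blocks of which it is the tail, so almost every node has the intended profile. Lemma 4 finishes the proof. ∎

***Comparison between the entropies of the rule and of the network ensemble.*** Let $\mathcal S$ be a set of decorated configurations on $\{1,\dots,n\}$ that is invariant under relabelling. The number of networks on $\{1,\dots,cn\}$ isomorphic to the dressed skeleton of a member of $\mathcal S$ is

$$|\mathcal S|\,\frac{(cn)!}{n!}\,e^{O(n)}. \tag{14}$$

To prove this, count the $|\mathcal S|\,(cn)!$ pairs consisting of a member of $\mathcal S$ and a labelling of its dressed skeleton. Relabelling $X$ shows that each network arises from at least $n!$ pairs.

Conversely, given the network, there are at most $2^{cn}n!$ choices for the labels of $X_0$, and $e^{O(n)}$ choices for the decoration. For each generator $s$, the points $x$ and $sx$ of $X_0$ are at distance at most four, so there are $e^{O(n)}$ choices for the configuration. Every node is within bounded distance of $X_0$, so there are $e^{O(n)}$ choices for the rest of the labelling. This proves Eq. (14).

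Now let $\mu$ be as in Proposition 3. Take $m=\varepsilon N$, and $n=\theta N+O(1)$ with $\rho_1n,\rho_2n$ integers. In a network satisfying Eq. (1), delete all links at nodes whose types are outside the support of $\mu$. This removes at most $m$ links, changes $O(m)$ types, and bounds the degrees.

The neighbours of a node of type $(k_1,\binom{k_1}2)$ have degree at least $k_1$. So almost every such node lies in a component that is a clique of $k_1+1$ nodes. Lemma 5 applies to what remains. Up to $O(m)$ changes, the network is thus a disjoint union of three parts: a dressed skeleton with $O(m)$ faults, a network with $\pi_0k_0N/2+O(m)$ links, and a union of cliques.

There are $N^{O(m)}$ choices for the changes and $e^{O(N)}$ choices for the partition. The second part has at most $N^{\pi_0k_0N/2+O(m)}e^{O(N)}$ possibilities. The third has $N^{\pi_1k_1N/(k_1+1)+O(m)}e^{O(N)}$. With Eq. (14), this gives

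$$\frac{\log\mathcal N(N,\varepsilon)}{N\log N}\le\frac{\log\mathcal A(n,O(\varepsilon))}{N\log N}+\theta(c-1)+\pi_0\frac{k_0}2+\pi_1\frac{k_1}{k_1+1}+O(\varepsilon)+o(1).$$

This is the upper bound in Eq. (4).

For the lower bound, use the dressed skeletons of configurations whose defect is a sufficiently small multiple of $\varepsilon n$. Add disjoint cliques, a triangle-free $k_0$-regular network, and isolated nodes. Rounding the sizes of the parts down changes the left side of Eq. (1) by $O(1)$.

There are enough triangle-free networks. Split $M$ nodes into two sides, each with $k_0$ equal groups, and place an arbitrary perfect matching between every two groups on opposite sides. This gives $((M/2k_0)!)^{k_0^2}=M^{k_0M/2}e^{O(M)}$ networks. Equation (14) and the regularity of $H$ now give the lower bound in Eq. (4) along all large $N$. This proves Proposition 3, and with it Theorem 1. ∎

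***Conclusions.*** We have characterized the leading coefficient of the Gibbs entropy, and of its gap from the Shannon entropy, for sparse networks with a prescribed rational distribution of degrees and triangles. With degrees alone, the gap is bounded and explicit. With triangles as well, it can grow like $\log N$, and its coefficient can be any non-negative lower limit of a computable sequence. Hence no computable formula or convergent numerical scheme gives these coefficients for all such ensembles.

The theorem concerns constraints imposed with vanishing tolerance. We have not classified the entropies obtained when every count is exact. The constant $D_0$ is very large and our distributions are specially designed, so explicit formulas remain possible for restricted families.

---

[1] K. Anand and G. Bianconi, Phys. Rev. E **80**, 045102(R) (2009).

[2] G. Bianconi, Europhys. Lett. **81**, 28005 (2008).

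[3] E. A. Bender and E. R. Canfield, J. Combin. Theory Ser. A **24**, 296 (1978).

[4] T. Squartini, J. de Mol, F. den Hollander and D. Garlaschelli, Phys. Rev. Lett. **115**, 268701 (2015).

[5] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).

[6] P. Collet and J.-P. Eckmann, *The number of large graphs with a positive density of triangles*, arXiv:math-ph/0203009.

[7] P. van der Hoorn, G. Lippner and E. Mossel, *Regular graphs with linearly many triangles*, arXiv:1904.02212.

[8] S. Chakraborty, R. van der Hofstad and F. den Hollander, *Sparse random graphs with many triangles*, arXiv:2112.06526.

[9] W. E. Devanny, D. Eppstein and B. Tillman, *The computational hardness of dK-series*, NetSci (2016).

[10] E. Csóka, *An undecidability result on limits of sparse graphs*, Electron. J. Combin. **19**(2), P21 (2012).

[11] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, *The Aldous–Lyons conjecture I: Subgroup tests*, arXiv:2408.00110; L. Bowen, M. Chapman and T. Vidick, *The Aldous–Lyons conjecture II: Undecidability*, arXiv:2501.00173.

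[12] M. Hochman and T. Meyerovitch, Ann. of Math. **171**, 2011 (2010).

[13] X. Zheng and K. Weihrauch, Math. Logic Quart. **47**, 51 (2001).

[14] K. Dykema, D. Kerr and M. Pichot, Trans. Amer. Math. Soc. **366**, 707 (2014).

[15] M. Hochman, Invent. Math. **176**, 131 (2009); N. Aubrun and M. Sablik, Acta Appl. Math. **126**, 35 (2013); S. Barbieri and M. Sablik, Ergodic Theory Dynam. Systems **39**, 3185 (2019).

[16] R. M. Robinson, Invent. Math. **12**, 177 (1971).
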